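\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title[Sharp Thresholds for Graph-Based Feature Selection]{Sharp Sample Size Thresholds for Graph-Based Feature Selection in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph-based feature selection (GFS) algorithm searches a clustering tree for the features in which $K$ multivariate distributions differ. Ghosh et al.\ proved that, for a fixed number $d$ of features, its power tends to one and its familywise error rate is at most $\alpha+o(1)$. We construct a distribution-free graph-based test with which the same algorithm has error rate at most $\alpha$ for every sample size, dimension and tree, and we determine how many observations it needs. Suppose that each of $s$ signal features carries mutual information $I$ about the class and is well approximated by a histogram with $M$ cells. If $M=o(\log d)$, all signals are recovered from $(1+\varepsilon)n_*$ observations, for an explicit $n_*$ of order $\log d/I$, while no procedure succeeds with $(1-\varepsilon)n_*$. This holds for weak and strong signals, for every $s\le d/2$, and for dimensions up to exponential in the sample size $n$. For rougher signals, with $M$ up to a constant fraction of $n\le d$, an additional $\sqrt{M\log d}/I$ observations are sufficient and necessary, up to a constant. The test uses no knowledge of $s$, $M$ or the distributions.
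\end{abstract}

\maketitle

\section{Introduction}\label{int}

Many scientific studies record thousands of variables on a much smaller number of units drawn from several populations. A gene expression study comparing tumor types is a typical case. The investigator wants a list of the variables whose distributions change between populations, with a guarantee against false entries. Since a trustworthy parametric model is seldom available, it matters whether a distribution-free method can produce this list from as few observations as a method that knows the distributions.

Ghosh et al.\ \cite{gfs} proposed the \textit{graph-based feature selection} (GFS) algorithm for this problem. It applies a multisample test, such as the crossmatch tests of \cite{rosen,mukherjee}, along a tree of features, with the multiplicity adjustment of Meinshausen \cite{hier}. Their main theorem assumes a fixed dimension $d$ and a consistent test. It states that the power tends to one and that the familywise error rate (FWER) is at most $\alpha+o(1)$. It gives no sample size, and we show in Section \ref{multi} that its $o(1)$ term is not uniform over the distributions.

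Growing dimensions have been treated by marginal screening, for instance by the Kolmogorov filters of Mai and Zou \cite{mz1,mz2}. Jha et al.\ \cite{jha} recently gave finite-sample error control for such a filter. They obtain exact recovery once the smallest class size exceeds a constant multiple of $\log(Kd)/\Delta^2$, where $\Delta$ is the Kolmogorov distance between the classes in the weakest signal feature. This can exceed the required sample size by an unbounded factor. Sharp recovery thresholds are known in Gaussian and related sequence models \cite{bnst,gs,bmnt} and in the white noise model \cite{is}, where the null distribution is known. For a single two-sample test against a fixed alternative, the Jensen--Shannon divergence is known to govern the best attainable evidence; see H\'ajek \cite{hajek}, Gutman \cite{gutman} and Ramdas \cite{ramdas}. Selection requires more, since every signal must be retained simultaneously and the signals may weaken as the sample grows.

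In this paper we keep the GFS algorithm and supply a new test for it. Its FWER is then at most $\alpha$ in every finite sample. For signals of histogram complexity $o(\log d)$, it attains the optimal sample size with the exact constant. The optimum is described by the sphere-packing exponent of information theory \cite{ck}, and our lower bound applies even to procedures that know the signal and null distributions. We also show that complexity of order $\log d$ is where this adaptation stops being free, and we find the order of its cost beyond that point. To our knowledge, these thresholds are new for nonparametric $K$ sample feature selection.

Our test has two components. The first averages likelihood ratio statistics over slicings of the ranks. Such statistics were developed by Jiang, Ye and Liu \cite{jyl1,jyl2} and Heller et al.\ \cite{heller}. What we add is a calibration and a power analysis in which a slice costs no factor of $\log n$. The second is a multiscale crossmatch statistic, in the spirit of Ingster's chi-square tests \cite{ingster}.

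Section \ref{meth} describes the algorithm and the test. Section \ref{theory} gives the guarantees and the matching lower bounds. Section \ref{ex} contains examples and comparisons, and Section \ref{disc} is a discussion. Technical lemmas are proved in the Appendix.

\section{Methodology}\label{meth}

Let $F_1,\ldots,F_K$ be distributions on $\R^d$. We have $n_k$ observations from $F_k$, all independent. Put $n=\sum_k n_k$ and $\pi_k=n_k/n$, and fix $\alpha\in(0,1)$.

The GFS algorithm takes a binary tree $\mathcal T$ with root $[d]$ and singleton leaves, in which the children of a node partition it. It also takes a test $T$, which gives a $p$-value $p^C$ for equality of the $K$ distributions on the features in $C$.

\begin{definition}[\cite{gfs}]
A node $C$ is significant if $p^Cd/|C|\le\alpha$. It is $\alpha$-terminal if it and its ancestors are significant and none of its children is. The selected set $S$ is the union of the $\alpha$-terminal nodes.
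\end{definition}

To construct $T$, first consider one feature. Sort its $n$ values, breaking ties with independent uniform variables. The minimum spanning tree of these values is the path through them in sorted order. A \textit{run} is a set of consecutive vertices of this path. If the feature has the same distribution in all classes, the class labels along the path are uniformly shuffled. We write $\p_0$ and $\e_0$ for this law, which depends only on $n_1,\ldots,n_K$.

For integers $0\le r_1\le\cdots\le r_m\le n$, cut the path after these positions. If $N_{Bk}$ is the number of vertices of class $k$ in a resulting run $B$, set
\begin{equation}\label{G}
G_r:=\sum_B\sum_k N_{Bk}\log\frac{N_{Bk}}{\pi_k|B|}.
\end{equation}
With $u:=\log(2d/\alpha)$ and $\lambda_m:=u/(u+m)$, define
\[
Z_m:=\binom{n+m}{m}^{-1}\sum_{0\le r_1\le\cdots\le r_m\le n}e^{\lambda_mG_r},
\qquad W:=\sum_{m=1}^n2^{-m}\frac{Z_m}{\e_0Z_m}.
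\]
Since $G_r$ is additive over runs, $Z_m$ can be computed by dynamic programming in $O((m+K)n^2)$ operations. All our results remain true if $\e_0Z_m$ is replaced by its explicit bound in Lemma \ref{null}.

Next, for $2\le\ell\le n$, split the path into $\lfloor n/\ell\rfloor$ runs of length $\ell$, adding the remaining vertices to the last run. Put $\xi_i:=\mathbf e_k-\pi\in\R^K$ if vertex $i$ has class $k$, where $\mathbf e_k$ is the $k$th unit vector, and define
\[
V_\ell:=\sum_B\frac1{|B|}\sum_{i,i'\in B:\ i\ne i'}\langle\xi_i,\xi_{i'}\rangle .
\]
For even $n$, $V_2$ is a constant minus the crossmatch count of \cite{rosen,mukherjee}. Larger $\ell$ replaces the matching by a union of cliques. Let $q_\ell$ be the upper-tail $p$-value of $V_\ell$ under $\p_0$.

\begin{definition}\label{test}
The $p$-values of a feature $j$ and of a node $C$ are
\[
p_j:=\min\Big\{1,\ \frac2W,\ 2n\min_{2\le\ell\le n}q_\ell\Big\},
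\qquad p^C:=\min\Big\{1,\ |C|\min_{j\in C}p_j\Big\},
\]
where $W$ and $q_\ell$ are computed from feature $j$.
\end{definition}

With this test, $C$ is significant exactly when it contains some $j$ with $p_j\le\alpha/d$. Thus all terminal nodes are leaves, and
\begin{equation}\label{S}
S=\{j:p_j\le\alpha/d\}
\end{equation}
for every tree, including one built from the data. Section \ref{multi} explains why we combine the features in this way, and how a multivariate test can be retained.

\section{Theoretical Guarantees of the GFS Algorithm}\label{theory}

In \cite{gfs}, a set $L\subseteq[d]$ is the \textit{signal set} if the $K$ distributions agree on $L^c$ and differ on every nonempty subset of $L$. It then consists of the features whose $K$ marginals are not all equal. We take this last description as the definition of $L$, and put $s:=|L|$. As in \cite{gfs},
\[
\mathrm{FWER}:=\p(S\not\subseteq L),\qquad
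\mathrm{FDR}:=\e\frac{|S\setminus L|}{\max\{|S|,1\}},\qquad
\mathrm{Power}:=\p(L\subseteq S).
\]
Throughout, $\min_k\pi_k\ge\kappa$ for a fixed $\kappa>0$, so that $K\le1/\kappa$. We put $\Lambda:=2+\log(1/\kappa)$.

A \textit{profile} is a $K$-tuple $P=(P_1,\ldots,P_K)$ of distributions on $\R$. The profile of a feature is the tuple of its marginals. Write $\bar P:=\sum_k\pi_kP_k$ and
\begin{gather*}
I(P):=\sum_k\pi_k\KL(P_k\|\bar P),\qquad D(Q\|P):=\sum_k\pi_k\KL(Q_k\|P_k),\\
H^2(P,Q):=\sum_k\pi_k\int\big(\sqrt{dP_k}-\sqrt{dQ_k}\big)^2 .
\end{gather*}
Here $I(P)\le\log K$ is the mutual information between the feature and the class, and $H^2(P,Q)\le D(Q\|P)$. Let $\Delta(P)$ be the largest Kolmogorov distance between two of the $P_k$.

\begin{definition}\label{nstar}
For $1\le s\le d$, $d\ge2$ and $I(P)>0$, the critical sample size is
\[
n_*(P):=\sup\big\{t>0:\ tI(Q)\le\log d\ \text{ and }\ tD(Q\|P)\le\log s\ \text{ for some profile }Q\big\}.
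\]
\end{definition}

Informally, below $n_*$ there is an empirical profile $Q$ that is displayed both by some null feature and by some signal feature. The function $x\mapsto\inf\{D(Q\|P):I(Q)\le x\}$ underlying this definition is the sphere-packing exponent \cite{ck}. Taking $Q=P$ for the first inequality and using Lemma \ref{lip} for the second,
\begin{equation}\label{sandwich}
\log d\le n_*(P)I(P)\le\big(\sqrt{\log d}+\sqrt{\Lambda\log s}\big)^2 .
\end{equation}

We measure roughness on the quantile scale. Replace an observation $X$ by $U:=\bar P((-\infty,X))+U'\bar P(\{X\})$, where $U'$ is its tie-breaking variable. Under $P_k$, the variable $U$ has a density $f_k$ on $[0,1]$, and $\sum_k\pi_kf_k=1$. The ranks are unchanged. Also $X$ is almost surely a function of $U$, so $I$ and $n_*$ are unchanged, by the data processing inequality in both directions.

\begin{definition}\label{res}
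A profile $P$ is $(m,M,\eta)$-resolved if there are a partition of $[0,1]$ into $m$ intervals, each of length at least $1/M$, and functions $v_k\ge0$ constant on these intervals, such that
\[
\sum_k\pi_k\int_0^1(\sqrt{f_k}-v_k)^2\le\eta I(P).
\]
\end{definition}

Necessarily $m\le m\log(eM/m)\le M$. Step functions are dense in $L^2$, so for each $\eta>0$, every profile with $I(P)>0$ is $(M,M,\eta)$-resolved for some $M$.

\begin{thm}\label{main}
Let $\varepsilon\in(0,1)$. There are constants $\eta>0$, $C_0$ and $d_0$, depending only on $\varepsilon,\kappa,\alpha$, such that the GFS algorithm with the test of Definition \ref{test} has the following properties, for all $F_1,\ldots,F_K$ and every tree.
\begin{enumerate}[label=(\alph*)]
\item For all $n$ and $d$, $\mathrm{FDR}\le\mathrm{FWER}\le\alpha$.
\item Let $d\ge d_0$, and let $j\in L$ have an $(m,M,\eta)$-resolved profile $P$ with $m\log(eM/m)\le\eta\log d$. If
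\[
n\ge(1+\varepsilon)\,n_*(P),
\]
then $\p(j\notin S)\le d^{-\eta}/s$.
\item Let $j\in L$ have an $(m,M,\eta)$-resolved profile $P$ with $M\le\eta n/2$. If
\[
nI(P)\ge C_0\Big(\log(nd)+\sqrt{M\log(nd)}\Big),
\]
then $\p(j\notin S)\le1/(nd^2)$.
\item Let $j\in L$ have any profile $P$. If $n\Delta(P)^2\ge C_0\log(nd)$, then $\p(j\notin S)\le1/(nd^2)$.
\end{enumerate}
\end{thm}

Parts (a) and (d) already give the conclusion of \cite[Theorem 1]{gfs}, without the $o(1)$ term. For $d\ge n$ they also give the rate of \cite{jha}. The main content is in (b) and (c), which are combined in Corollary \ref{cor} and shown to be optimal in Theorem \ref{lower}.

\begin{proof}
(a) Since $\e_0W\le1$, Markov's inequality and a union bound give $\p_0(p_j\le t)\le t$. The claim follows from \eqref{S}.

(b) We work on the quantile scale. Let $\gamma,\eta_0$ be the constants of Lemma \ref{tail}, and take $\eta\le\min\{\eta_0/100,\gamma/2,\kappa\}$. By \eqref{sandwich}, $n\ge\log d/\log K$, so $m\le\eta\log d\le n$. We show that a large set of cuts has a large statistic.

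Let $t_1<\cdots<t_m$ be the left endpoints of the intervals in Definition \ref{res}. Put $\delta:=\eta/M$, $J_i:=(t_i,t_i+\delta)$ and $J:=\prod_iJ_i$. A point $c\in J$ cuts $[0,1]$ into $m+1$ cells. Let $G(c)$ be the statistic \eqref{G} for these cells, and let $P^c$ be obtained by averaging each $f_k$ over each cell. We claim that
\begin{equation}\label{hist}
H^2(P,P^c)\le100\,\eta I(P)\qquad\text{for all }c\in J.
\end{equation}
Write $|z|_\pi^2:=\sum_k\pi_kz_k^2$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Let $v^{(i)}$ be the value of $v=(v_k)$ on the $i$th interval, and put $v^{(0)}:=\mathbf 1$. Let $v^c$ take the values $v^{(0)},\ldots,v^{(m)}$ on the successive cells. Since $\|\sqrt f-\mathbf 1\|^2\le I(P)$, we have $\|v-\mathbf 1\|^2\le4I(P)$. Hence
\[
\|v-v^c\|^2\le\delta\sum_{i=1}^m|v^{(i)}-v^{(i-1)}|_\pi^2\le4\delta M\|v-\mathbf 1\|^2\le16\eta I(P),
\]
and so $\|\sqrt f-v^c\|\le5\sqrt{\eta I(P)}$. By the reverse triangle inequality in $L^2$ of each cell, the square root of the cell average of $f$ is at least as close to $v^c$ as $\sqrt f$ is. This proves \eqref{hist}.

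Let $y_i(c)$ be the length of the component containing $c_i$ when the observations are removed from $J_i$. Call $c$ \textit{good} if
\[
G(c)>(1+\gamma)\log d\qquad\text{and}\qquad n\sum_iy_i(c)\le4u+3m .
\]
By \eqref{hist} and Lemmas \ref{tail} and \ref{gap}, each $c$ fails to be good with probability at most $d^{-\gamma}/s+e^{-2u}\le2d^{-\gamma}/s$. By Fubini's theorem and Markov's inequality, at least half of the volume of $J$ is good, except on an event of probability at most $4d^{-\gamma}/s$.

The points of $J$ that induce the same rank cuts $r$ as $c$ form a box of volume $\prod_iy_i(c)$. Therefore
\[
\sum_re^{\lambda_mG_r}\ge\int_J\frac{e^{\lambda_mG(c)}}{\prod_iy_i(c)}\,dc .
\]
For good $c$, the AM--GM inequality gives $\prod_iy_i(c)\le((3+4u/m)/n)^m$. Also $\binom{n+m}m\le(2en/m)^m$. Thus, outside the exceptional event,
\[
Z_m\ge\frac12\,d^{\lambda_m(1+\gamma)}\left(\frac{\eta m}{2eM(3+4u/m)}\right)^m .
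\]
The powers of $n$ have cancelled. Lemma \ref{null} now gives, with $C_1$ depending only on $\kappa$,
\[
\log W\ge\lambda_m(1+\gamma)\log d-C_1m\Big\{\log\frac{eM}m+\log\frac1\eta+\log\Big(1+\frac um\Big)\Big\}.
\]
We have $m\le m\log(eM/m)\le\eta u$, and $m\log(1+u/m)$ increases with $m$. Hence $\lambda_m\ge1/(1+\eta)$, and the subtracted term is at most $C_1\eta u\{1+2\log(1+1/\eta)\}$. Since $u/\log d\to1$, we get $\log W\ge u$ once $\eta$ is small and $d_0$ is large. Then $p_j\le\alpha/d$. Finally, $4d^{-\gamma}\le d^{-\eta}$ for large $d_0$.

(c) Decrease $\eta$ so that $\eta\le\kappa/400$. Put
\[
\ell:=\lfloor\eta n/M\rfloor\ge2,\qquad x:=\log\big(5(n+1)^{K+1}d^2/\alpha\big).
\]
Below, $C_2,C_3,\ldots$ depend only on $\kappa$ and $\eta$.

Consider the auxiliary model in which the $n$ labels are drawn independently from $\pi$. Its class sizes equal $(n_k)$ with probability at least $(n+1)^{-K}$ \cite[Chapter 2]{ck}, and conditioning on this event gives our model. So it suffices to bound probabilities in the auxiliary model and multiply them by $(n+1)^K$. In that model the $U_i$ are independent and uniform. Given them, the $\xi_i$ are independent with means $g_i:=g(U_i)$, where $g:=(\pi_k(f_k-1))_k$.

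Put $\theta:=n\int|g|^2$. Bounding $\KL$ by the chi-square divergence gives $\theta\ge\kappa nI(P)$. Let $\phi$ be obtained by averaging $g$ over the intervals of Definition \ref{res}. Truncating $v_k$ if necessary, we may assume $v_k^2\le1/\pi_k$. Then
\[
n\int|g-\phi|^2\le n\sum_k\pi_k^2\int(f_k-v_k^2)^2\le4\eta nI(P)\le4\eta\theta/\kappa .
\]
Write $\|\psi\|_n^2:=\sum_i|\psi(U_i)|^2$. The functions $g$ and $\phi$ are bounded, so by Bernstein's inequality, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\|g\|_n^2\ge\theta/2-C_2x,\qquad\|g-\phi\|_n^2\le8\eta\theta/\kappa+C_2x .
\end{equation}
Let $\Pi$ be the orthogonal projection that averages over the runs defining $V_\ell$. Only runs meeting more than one interval contribute to $\phi-\Pi\phi$, and each interval has at most $4\ell$ points in such runs. Hence $\|\phi-\Pi\phi\|_n^2\le4\ell M\int|\phi|^2\le4\eta\theta$. With \eqref{bern}, this gives
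\begin{equation}\label{proj}
\|g-\Pi g\|_n^2\le24\eta\theta/\kappa+2C_2x .
\end{equation}

Let $\zeta_i:=\xi_i-g_i$, let $B_i$ be the run containing $i$, and put $w_i:=(\Pi g)_i-g_i/|B_i|$. Then
\[
V_\ell=\|\Pi g\|_n^2-\sum_i\frac{|g_i|^2}{|B_i|}+2\sum_i\langle\zeta_i,w_i\rangle+\sum_BT_B,
\qquad T_B:=\frac1{|B|}\sum_{i\ne i'\in B}\langle\zeta_i,\zeta_{i'}\rangle .
\]
The first two terms sum to at least $\|g\|_n^2/2-\|g-\Pi g\|_n^2$. Condition on the $U_i$. Since $\sum_i|w_i|^2\le\frac94\|g\|_n^2$, Hoeffding's inequality shows that the third term is at least $-3\|g\|_n\sqrt x\ge-\|g\|_n^2/4-9x$, with probability at least $1-e^{-x}$.

The $T_B$ are independent and centered, and $|T_B|\le|\sum_{i\in B}\zeta_i|^2/|B|+2$. By Hoeffding's inequality in each coordinate, their subexponential norms are bounded in terms of $K$. There are at most $2M/\eta$ of them. Bernstein's inequality \cite[Theorem 2.8.1]{versh} therefore gives
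\[
\Big|\sum_BT_B\Big|\le\tau:=C_3\big(\sqrt{Mx}+x\big)
\]
with probability at least $1-2e^{-x}$. Combining these bounds with \eqref{bern} and \eqref{proj}, we have $V_\ell\ge\theta/16-C_4x-\tau$ with probability at least $1-5e^{-x}$.

For a null feature, $g=0$ and $V_\ell=\sum_BT_B$. Returning to our model, this gives $\p_0(V_\ell>\tau)\le2(n+1)^Ke^{-x}\le\alpha/(2nd)$. For large $C_0$, the hypothesis of (c) implies $\theta/16-C_4x-\tau>\tau$. Hence $q_\ell\le\alpha/(2nd)$, and $j\in S$, except with probability at most $5(n+1)^Ke^{-x}\le1/(nd^2)$.

(d) Choose two classes and an open or closed half-line on which their probabilities differ by $\Delta=\Delta(P)$. By Hoeffding's inequality, their empirical frequencies differ by at least $\Delta/2$, except with probability $4e^{-\kappa n\Delta^2/8}$. Pinsker's inequality then gives $G_r\ge\kappa n\Delta^2/4$ for the corresponding single cut. By Lemma \ref{null},
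\[
\log W\ge\lambda_1\kappa n\Delta^2/4-\log(n+1)-\log(2e/\kappa)-K\log(1+u).
\]
Since $\lambda_1>0.4$, the claim follows for large $C_0$.
\end{proof}

\begin{cor}\label{cor}
There is a constant $C_0'$, depending only on $\varepsilon,\kappa,\alpha$, with the following property. Let $d\ge\max\{n,d_0\}$. Suppose that the profile $P$ of each signal feature is $(m,M,\eta)$-resolved for some $m$ and $M\le\eta n/2$, which may vary with the feature, and that
\begin{equation}\label{both}
n\ge(1+\varepsilon)\,n_*(P)+C_0'\,\frac{\sqrt{M\log d}}{I(P)} .
\end{equation}
Then $\mathrm{Power}\ge1-d^{-\eta}$ and $\mathrm{FWER}\le\alpha$.
\end{cor}

\begin{proof}
If $M\le\eta\log d$, apply Theorem \ref{main}(b). Otherwise $\log(nd)\le2\log d\le2\sqrt{M\log d/\eta}$, and (c) applies for large $C_0'$. Sum the failure probabilities over $L$.
\end{proof}

Neither term of \eqref{both} can be improved, apart from $\varepsilon$ and the value of $C_0'$. Note that $\mathrm{Power}-\mathrm{FWER}\le\p(S=L)$, so a small probability of exact recovery rules out high power with error control.

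\begin{thm}\label{lower}
Let $\varepsilon\in(0,1)$ and $1\le s\le d/2$. Consider any selection procedure, which may be randomized and may depend on all the parameters below. In both statements the features are independent within each class, and $C_5$ depends only on $\varepsilon$ and $\kappa$.
\begin{enumerate}[label=(\alph*)]
\item Let $P$ be any profile with $I(P)>0$, and let $n\le(1-\varepsilon)n_*(P)$. There is a distribution $R$, not depending on the procedure, such that the following holds for some $L$ of size $s$. If the features in $L$ have profile $P$ and all others have law $R$, then $\p(S=L)\le C_5/\log d$.
\item Let $M$ be even, $0<I_0\le\kappa/6$ and $n\le\sqrt{M\log d}/(12I_0)$. There is a model with $s$ signal features, each having an $(M,M,0)$-resolved profile with $I(P)=I_0$, in which $\p(S=L)\le C_5/\log d$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $d$ is large. We draw $L$ uniformly and bound the average probability of success by Lemma \ref{overlap}. Write $\mu_1$ and $\mu_0$ for the laws of a signal column and a null column of the data matrix. Put $a:=\log d$ and $b:=\log s$.

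(a) By Definition \ref{nstar}, some $Q$ satisfies $nI(Q)\le(1-\varepsilon/2)a$ and $nD(Q\|P)\le(1-\varepsilon/2)b$. Choose $\beta>0$ with $\sqrt{1-\varepsilon/2}+\sqrt{\Lambda\beta}\le\sqrt{1-\varepsilon/4}$. If $b\le\beta a$, Lemma \ref{lip} gives $nI(P)\le(1-\varepsilon/4)a$, and we replace $Q$ by $P$. In either case $nI(Q)\le(1-\varepsilon/4)a$.

Take $R:=\bar Q$ and $\rho:=\bigotimes_kQ_k^{\otimes n_k}$. Under $\rho$, the variable $\log(d\rho/d\mu_0)$ has mean $nI(Q)$. Its variance is at most $\Lambda a$, by Lemma \ref{lip}. Chebyshev's inequality gives
\[
\rho(A_0)\ge1-\frac{64\Lambda}{\varepsilon^2a},\qquad A_0:=\{d\rho/d\mu_0\le d^{1-\varepsilon/8}\}.
\]
If $b\le\beta a$, then $\rho=\mu_1$. Lemma \ref{overlap} applies with $\nu=\rho(\cdot\mid A_0)$, $p=\rho(A_0)$ and $q=p\,d^{-1+\varepsilon/8}$, and gives the bound $O(1/a)$.

If $b>\beta a$, put $A_1:=\{d\rho/d\mu_1\le s^{1-\varepsilon/4}\}$. The positive part of $\log(d\rho/d\mu_1)$ has $\rho$-mean at most $nD(Q\|P)+1$. By Markov's inequality, $\rho(A_1)\ge\varepsilon/4-2/b$. Hence $\rho(A_0\cap A_1)\ge\varepsilon/8$ for large $d$. Apply Lemma \ref{overlap} with
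\[
\nu=\rho(\cdot\mid A_0\cap A_1),\qquad p=\frac\varepsilon8s^{-1+\varepsilon/4},\qquad q=\frac\varepsilon8d^{-1+\varepsilon/8}.
\]
Since $s>d^\beta$, the bound is again $O(1/a)$.

(b) We use the random-sign construction of \cite{ingster}. Choose $z\in\R^K$ with $\sum_k\pi_kz_k=0$ and $\sum_k\pi_kz_k^2=1$. For $\sigma\in\{\pm1\}^{M/2}$, let $\psi_\sigma$ equal $\sigma_i$ and $-\sigma_i$ on the two halves of the $i$th of $M/2$ equal subintervals of $[0,1]$. For $0\le h\le\sqrt\kappa$, the densities $f_k:=1+hz_k\psi_\sigma$ take values in $[0,2]$ and form an $(M,M,0)$-resolved profile.

Its information does not depend on $\sigma$, is continuous in $h$, vanishes at $h=0$, and is at least $\|\sqrt f-\mathbf 1\|^2\ge h^2/6$. Choose $h$ so that it equals $I_0$. Let the null features be uniform, and give each signal feature an independent uniform $\sigma$. For independent $\sigma,\sigma'$, the variable $Y:=\int\psi_\sigma\psi_{\sigma'}$ is an average of $M/2$ independent signs. Thus
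\[
\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^2d\mu_0=\e\prod_k(1+h^2z_k^2Y)^{n_k}\le\e e^{nh^2Y}\le e^{n^2h^4/M}\le d^{1/4}.
\]
So $A:=\{d\mu_1/d\mu_0\le\sqrt d\}$ has $\mu_1(A)\ge1-d^{-1/4}$. Apply Lemma \ref{overlap} with $\nu=\mu_1(\cdot\mid A)$, $p=\mu_1(A)$ and $q=p/\sqrt d$. Some choice of $L$ and of the signs does no better than the average.
\end{proof}

By \eqref{sandwich}, $n_*(P)\le4\Lambda\log d/I(P)$. Theorem \ref{lower}(b) therefore shows that no procedure attains $n_*$ over all such signals once $M/\log d$ exceeds a large constant. For equal cells, the condition $M\le\eta\log d$ in Theorem \ref{main}(b) is thus of the right order.

\section{Examples and Comparisons}\label{ex}

For a fixed profile and $\log s=o(\log d)$, \eqref{sandwich} gives $n_*\sim\log d/I(P)$. The GFS algorithm then succeeds up to dimension $e^{(1-\varepsilon)nI(P)}$, and no procedure succeeds beyond $e^{(1+\varepsilon)nI(P)}$. We now consider signals that weaken with $n$.

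\subsection{The Weak Signal Setting:}
Here the threshold takes the form known for Gaussian means \cite{bnst,gs}.

\begin{prop}\label{weak}
If $\max_k\|f_k-1\|_\infty\to0$, then, uniformly in $d\ge2$ and $1\le s\le d$,
\[
n_*(P)=(1+o(1))\frac{(\sqrt{\log d}+\sqrt{\log s})^2}{I(P)} .
\]
\end{prop}

\begin{proof}
The case $s=1$ follows from \eqref{sandwich}. Otherwise put $a=\log d$, $b=\log s$, $t:=\sqrt a/(\sqrt a+\sqrt b)\in[1/2,1)$ and $h_k:=f_k-1$. Taylor expansion gives $I(P)\sim\frac12\sum_k\pi_k\int h_k^2$. The profile $Q$ with densities $1+th_k$ has $I(Q)\sim t^2I(P)$ and $D(Q\|P)\sim(1-t)^2I(P)$. This proves the lower bound.

For the upper bound put $\omega:=(1-t)/t$. Since $\sum_k\pi_k(1+th_k)=1$, every profile $Q$ on $[0,1]$ satisfies $I(Q)\ge\sum_k\pi_k\int\log(1+th_k)\,dQ_k$. The variational formula for $\KL$ then gives
\[
\omega I(Q)+D(Q\|P)\ge-\sum_k\pi_k\log\int(1+h_k)(1+th_k)^{-\omega}\sim(1-t)I(P).
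\]
The expansion is uniform in $t$, because its cubic remainder is $O((1-t)|h_k|^3)$. Hence $n_*I(P)\le(1+o(1))(a/t+b/(1-t))$, which is the claim.
\end{proof}

For example, take two equal classes whose signal features are standard logistic up to a relative shift $\vartheta\to0$. Then $I(P)\sim\vartheta^2/24$. The $f_k$ are monotone with oscillation $O(\vartheta)$, so a bounded $M$ suffices. The threshold is $24(\sqrt{\log d}+\sqrt{\log s})^2/\vartheta^2$, and the algorithm attains it without knowing the family.

\subsection{Comparison with the Kolmogorov filter:}
Take two equal classes. Let $P_1$ be uniform on $[0,1]$, and let $P_2$ move a fraction $\vartheta\to0$ of this mass uniformly to $[1,2]$. This models a rare subpopulation. Here $\Delta(P)=\vartheta$, so the guarantee of \cite{jha} needs $n$ of order $\log d/\vartheta^2$. On the other hand, $I(P)\sim(\vartheta\log2)/2$ and $P$ is $(2,\lceil2/\vartheta\rceil,0)$-resolved. If $\log(1/\vartheta)=o(\log d)$, Theorem \ref{main}(b) needs only the optimal number of observations, which is of order $\log d/\vartheta$.

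\subsection{Comparison with multivariate tests:}\label{multi}
Theorem \ref{main}(a) cannot hold for a test that is consistent against all alternatives with densities, such as those of \cite{mukherjee}.

\begin{prop}
Let $d=K=2$. Suppose that $T$ is asymptotically valid and is consistent against every pair of distinct densities. There is a sequence of models with signal set $\{1\}$ along which the GFS algorithm has $\liminf\mathrm{FWER}\ge1-\alpha$.
\end{prop}

\begin{proof}
Let $F_1$ be uniform on $[0,1]^2$, and let $F_2$ have density $1+(2x-1)(2y-1)/2$. The root is significant with probability tending to one. Each leaf is significant with probability at most $\alpha/2+o(1)$. Hence $\p(S=\{1,2\})\ge1-\alpha-o(1)$. Now add $(2x-1)/n^2$ to the density of $F_2$. The law of the data changes by at most $1/n$ in total variation. The signal set becomes $\{1\}$, so selecting feature $2$ is an error.
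\end{proof}

A valid multivariate $p$-value $\tilde p^C$ can still be used alongside ours. Suppose that the tree is fixed and that a signal set exists in the sense of \cite{gfs}. Use $2\min\{p^C,\tilde p^C\}$, with $p^C$ constructed at level $\alpha/2$. Let $E$ be the event that $p_j\le\alpha/(2d)$ for all $j\in L$. On $E$, every node meeting $L$ is significant, so $L\subseteq S$ and a false selection requires a significant maximal null node. These nodes are disjoint, so this has probability at most $\alpha$, as in \cite{hier,gfs}. Thus $\mathrm{Power}\ge\p(E)$ and $\mathrm{FWER}\le\alpha+\p(E^c)$, where $\p(E^c)$ is bounded by Theorem \ref{main}.

\section{Discussion}\label{disc}

With a suitable graph-based test, the GFS algorithm controls its error rate in finite samples and recovers the signal set from an optimal number of observations. For signals of complexity $o(\log d)$, ignorance of the distributions costs nothing to first order. For rougher signals it costs the second term of \eqref{both}.

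Several limitations remain. The upper bounds allow arbitrary dependence between features, but the lower bounds use independent ones, so fewer observations may suffice under a particular dependence structure. The second term of \eqref{both} is determined only up to a constant, and only for $M\le\eta n/2$ and $n\le d$. The constants $\eta$ and $d_0$ have not been optimized, and we make no claim about performance in small samples. Finally, features that matter only through interactions lie outside the signal set considered here.

\section{Appendix}
\subsection{Technical Results}

\begin{lem}\label{lip}
For all profiles $P$ and $Q$,
\[
\big|\sqrt{I(P)}-\sqrt{I(Q)}\big|\le\sqrt\Lambda\,H(P,Q),\qquad
\sum_k\pi_k\int\log^2\frac{dQ_k}{d\bar Q}\,dQ_k\le\Lambda I(Q).
\]
\end{lem}

\begin{proof}
Put $\varphi(z):=z\log z-z+1=\int_1^z\log y\,dy$. Differentiation shows that $z\log^2z-2\varphi(z)=\int_1^z\log^2y\,dy$. This is nonpositive for $z\le1$ and at most $\varphi(z)\log z$ for $z\ge1$. Hence $z\log^2z\le\Lambda\varphi(z)$ on $[0,1/\kappa]$.

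For $x\in(0,\infty)^K$, put $\bar x:=\sum_k\pi_kx_k$ and
\[
\Phi(x):=\sum_k\pi_kx_k\log(x_k/\bar x)=\bar x\sum_k\pi_k\varphi(x_k/\bar x).
\]
Since $x_k/\bar x\le1/\kappa$, we get $\sum_k\pi_kx_k\log^2(x_k/\bar x)\le\Lambda\Phi(x)$. This extends to the boundary by continuity, and integrating it proves the second claim.

Now let $\Psi(v):=\Phi(v_1^2,\ldots,v_K^2)$. With $x_k=v_k^2$, we have $\partial_k\Psi=2\pi_kv_k\log(x_k/\bar x)$, so $\sum_k(\partial_k\Psi)^2/\pi_k\le4\Lambda\Psi$. For every $t>0$, the function $\sqrt{\Psi+t}$ is therefore $\sqrt\Lambda$-Lipschitz for $|\cdot|_\pi$. By continuity, so is $\sqrt\Psi$ on the closed orthant. Apply this to the square roots of the densities of $P$ and $Q$ with respect to a common measure, and use Minkowski's inequality.
\end{proof}

\begin{lem}\label{null}
For $1\le m\le n$, $\e_0Z_m\le(e/\kappa)^m(1+u/m)^{Km}$.
\end{lem}

\begin{proof}
We use the following result of Agrawal \cite[Theorem I.3]{agrawal}. If $\hat q$ is the empirical distribution of $N$ independent draws from a law $q$ on $t+1$ points, then $\e e^{\lambda N\KL(\hat q\|q)}\le(1-\lambda)^{-t}$ for $0\le\lambda<1$.

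We may take the observations to be independent and uniform. The sum defining $Z_m$ runs over all multisets of size $m$ from $\{0,\ldots,n\}$, and this family is invariant under permutations of $[n]$. So we may index the cuts by observations instead of ranks. It then suffices to bound $\e_0e^{\lambda_mG}$ when the path is cut just after each of $t\le m$ specified observations.

Condition on their values. The other $n'=n-t$ observations fall independently into $t+1$ cells with lengths $q_B$. Let $N'_{Bk}$, $N'_B$, $n'_k$ and $G'$ be the cell counts by class, the cell totals, the class sizes and the statistic \eqref{G} for these observations, with $\pi$ unchanged. The contribution of a run to \eqref{G} is convex and homogeneous in its counts, hence subadditive. Therefore $G\le G'+t\log(1/\kappa)$. Moreover,
\begin{align*}
\sum_{k,B}N'_{Bk}\log\frac{N'_{Bk}}{n'_kq_B}-G'
&=\sum_BN'_B\log\frac{N'_B}{n'q_B}+\sum_kn'_k\log\frac{\pi_kn'}{n'_k}\\
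&\ge n'\log\frac{n'}n\ \ge\ -t .
\end{align*}
Applying Agrawal's bound to the $K$ independent classes gives $\e_0e^{\lambda_mG}\le(e/\kappa)^t(1-\lambda_m)^{-Kt}$. Finally, $(1-\lambda_m)^{-1}=1+u/m$.
\end{proof}

\begin{lem}\label{tail}
For each $\varepsilon>0$ there are $\gamma,\eta_0\in(0,1)$, depending only on $\varepsilon$ and $\kappa$, with the following property. Let $c$ be a fixed finite partition of the quantile scale into intervals. If $H^2(P,P^c)\le\eta_0I(P)$ and $n\ge(1+\varepsilon)n_*(P)$, then
\[
\p\big(G(c)\le(1+\gamma)\log d\big)\le d^{-\gamma}/s .
\]
\end{lem}

\begin{proof}
Put $a=\log d$ and $b=\log s$. Choose $\gamma\in(0,1)$ with $(1+2\gamma+\sqrt{2\Lambda}\,\gamma^{1/4})^2<1+\varepsilon$. Set $\mu:=3\Lambda/\gamma^2$ and $\eta_0:=e^{-2\mu}/(32\Lambda)$. Suppose that the event in the lemma has probability greater than $e^{-b-\gamma a}$. We derive a contradiction by constructing a profile for Definition \ref{nstar}.

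The first step is Csisz\'ar's argument for convex sets \cite{csiszar}. We have $G(c)=nI(\hat P)$, where $\hat P$ is the empirical profile on the cells. Let $Q'$ be the conditional mean of $\hat P$ given the event. The conditional law of the $n$ cell memberships has divergence less than $b+\gamma a$ from their original product law. This divergence is at least the sum of the $n$ marginal divergences. By convexity of $\KL$ and of $I$,
\[
nI(Q')\le(1+\gamma)a,\qquad nD(Q'\|P^c)\le b+\gamma a\le2a .
\]
Regard $Q'$ as a profile of histogram densities. Lemma \ref{lip} gives
\[
\sqrt{nI(P)}\le(1+\sqrt\Lambda)\sqrt{2a}+\sqrt{\Lambda\eta_0}\sqrt{nI(P)} .
\]
Hence $nI(P)\le32\Lambda a$, and $nH^2(P,P^c)\le e^{-2\mu}a$.

Next define $Q_k:=\sum_BQ'_k(B)P_k(\cdot\mid B)$, summing over the cells with $P_k(B)>0$. Then $D(Q\|P)=D(Q'\|P^c)$. Let $h_k(B)\in[0,2]$ be the squared Hellinger distance between $P_k(\cdot\mid B)$ and the uniform law on $B$. Then
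\[
H^2(Q,Q')=\sum_{k,B}\pi_kQ'_k(B)h_k(B),\qquad H^2(P,P^c)=\sum_{k,B}\pi_kP_k(B)h_k(B).
\]
The variational formula for $\KL$, together with $e^{\mu h}\le1+e^{2\mu}h$ on $[0,2]$, yields
\[
\mu\,nH^2(Q,Q')\le nD(Q'\|P^c)+e^{2\mu}nH^2(P,P^c)\le3a .
\]
By Lemma \ref{lip}, $\sqrt{nI(Q)}\le(1+2\gamma)\sqrt a$.

If $b\ge\sqrt\gamma\,a$, then $nD(Q\|P)\le(1+\sqrt\gamma)b$, and $Q$ shows that $n_*(P)>n/(1+\varepsilon)$. Otherwise $nD(Q\|P)\le2\sqrt\gamma\,a$, and Lemma \ref{lip} gives
\[
\sqrt{nI(P)}\le(1+2\gamma+\sqrt{2\Lambda}\,\gamma^{1/4})\sqrt a .
\]
Then $n_*(P)\ge a/I(P)>n/(1+\varepsilon)$. Both cases contradict the hypothesis.
\end{proof}

\begin{lem}\label{gap}
In the proof of Theorem \ref{main}(b), for each fixed $c\in J$,
\[
\p\Big(n\sum_iy_i(c)>4u+3m\Big)\le e^{-2u}.
\]
\end{lem}

\begin{proof}
Split each component at $c_i$ into its left and right parts, and call the resulting lengths $Y_1,\ldots,Y_{2m}$. If $Y_i\ge z_i\ge0$ for all $i$, then a fixed set $E$ of length $\sum_iz_i$ contains no observation. This has probability
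\[
\prod_k(1-P_k(E))^{n_k}\le e^{-n\sum_iz_i},
\]
because $\sum_k\pi_kf_k=1$. Write $e^{nY_i/2}=1+\int_0^\infty\frac n2e^{nz/2}\mathbf 1\{Y_i\ge z\}\,dz$ and expand the product over $i$. This gives $\e e^{n\sum_iY_i/2}\le4^m$. The claim follows from Markov's inequality, since $\log4<3/2$.
\end{proof}

\begin{lem}\label{overlap}
Let $L$ be a uniform subset of $[d]$ of size $s\le d/2$. Given $L$, let the columns be independent, with law $\mu_1$ in $L$ and $\mu_0$ outside $L$. If $\mu_1\ge p\nu$ and $\mu_0\ge q\nu$ for a probability measure $\nu$ and $p,q>0$, then every procedure satisfies
\[
\p(S=L)\le(1-p)^s+\frac2{qd}.
\]
\end{lem}

\begin{proof}
Generate each signal column from $\nu$ with probability $p$, and from the residual law otherwise. Do the same for the null columns, with probability $q$. Let $A$ be the set of columns drawn from $\nu$, and put $N_1:=|A\cap L|$ and $N_0:=|A\setminus L|$. Given the data, $A$ and $L\setminus A$, the set $L\cap A$ is uniform among the subsets of $A$ of size $N_1$. Therefore
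\[
\p(S=L)\le\e\binom{N_0+N_1}{N_1}^{-1}\le\p(N_1=0)+\e\frac1{N_0+1}.
\]
Since $N_1\sim\mathrm{Bin}(s,p)$ and $N_0\sim\mathrm{Bin}(d-s,q)$, the right side is at most $(1-p)^s+1/(q(d-s+1))$.
\end{proof}

\end{document}
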